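\documentclass[reqno,11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Ha}{\mathcal H}
\newcommand{\Fl}{\mathbf F}
\newcommand{\cur}[1]{[\![#1]\!]}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the Ginzburg--Landau approximation of Gilbert--Steiner problems in $\R^n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bonafini, Orlandi and Oudet proved that Steiner trees and single sink Gilbert--Steiner networks in $\R^n$, $n\ge3$, can be obtained as limits of Jacobians of minimizers of coupled Ginzburg--Landau energies. We give a short, self-contained proof of their theorem. It assumes neither the $\Gamma$-convergence of Ginzburg--Landau functionals nor the existence theory for maps with prescribed singularities. Compactness and the sharp lower bound come from one mollification at a well chosen scale, and the upper bound from the Biot--Savart formula.
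\end{abstract}

\section{Introduction}

Let $P_1,\dots,P_N$ be distinct points of $\R^n$ and let $0\le\alpha\le1$. In the single sink Gilbert--Steiner problem \cite{BeCaMo} a unit mass travels from each $P_i$, $i<N$, to $P_N$ along a curve $\lambda_i$, and a stretch used by $\theta$ masses costs $\theta^\alpha$ per unit length. With $L=\cup_i\lambda_i$, the problem is
$$
\inf\left\{\int_L\theta^\alpha\,d\Ha^1\ :\ \theta=\sum_{i=1}^{N-1}\mathbf 1_{\lambda_i}\right\}.
\leqno{(I_\alpha)}
$$
The case $\alpha=0$ is the Euclidean Steiner tree problem.

Marchese and Massaccesi \cite{MaMa2,MaMa} recast $(I_\alpha)$ as a mass minimization problem for families of integral currents. On this basis Bonafini, Orlandi and Oudet approximated it by Modica--Mortola energies in the plane \cite{BOO2} and by Ginzburg--Landau energies for $n\ge3$ \cite{BOO}. A different phase field approximation is given in \cite{ChFeMe}, and a link with sphere-valued maps in \cite{BLMO}. The proof in \cite{BOO}, the only one we know, rests on two theorems of Alberti, Baldo and Orlandi: the existence of maps with prescribed singularities \cite{ABO1}, and the $\Gamma$-convergence of Ginzburg--Landau energies with boundary data \cite{ABO2} (see also Jerrard and Soner \cite{JeSo} in codimension two). The compactness part of the latter deforms the Jacobians onto suitably chosen grids, a strategy also followed in \cite{CaOr}.

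In this paper we prove the main result of \cite{BOO}, for every $n\ge3$ and $\alpha\in[0,1]$, from textbook facts alone (Theorem \ref{thm:main}). There are two main simplifications. Write $k=n-1$.

The first concerns compactness. By the maximal theorem, a map with energy $O(|\log\eps|)$ has a scale $r$ at which its mollification $w$ is close to the sphere outside a set of volume $O(r^k)$, with no logarithmic loss. Since $|Dw|\le C/r$, the coarea formula gives a level curve of bounded length which is close to the Jacobian in the flat norm. Compactness and integrality of the limit thus need no grid and no lower bound on the energy. The same $w$ reduces the sharp lower bound to the ball construction for unit vector fields, in which the potential plays no role.

The second concerns the upper bound. A polygonal cycle in $\R^n$ is a Lipschitz graph over a polygonal cycle in $\R^3$, so a map winding around it can be written down from the Biot--Savart field. One homotopy then imposes both the boundary datum and the standard profile along the network, and the leading term of the energy is computed exactly.

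Several ingredients are borrowed. Estimating a Jacobian by the size of the set where averages of the map are small is an idea of Bourgain, Brezis and Mironescu \cite{BBM}. The use of level sets goes back to \cite{ABL} and is central in \cite{ABO1,CaOr}. The ball construction is due to Jerrard \cite{Je} and Sandier \cite{Sa}, and it is combined with slicing in \cite{JeSo}. As statements, Proposition \ref{prop:single} is a special case of \cite[Theorem 1.1]{ABO2} and Lemma \ref{lem:ext} is a variant of \cite[Theorem 5.10]{ABO1}; those theorems cover singular sets of any dimension, while we treat only curves. We pass from one map to several by duality and by sharing a vortex profile, as in \cite{BOO}.

Section \ref{sec:pre} fixes the notation and lists the tools. Section \ref{sec:gs} relates $(I_\alpha)$ to the $\Psi$-mass. Section \ref{sec:var} contains the lower bound, the upper bound and the main theorem.

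\section{Preliminaries and notations}\label{sec:pre}

Throughout, $n\ge3$, $k=n-1$ and $A=\{P_1,\dots,P_N\}\subset\bar B_1$. Here $B_r\subset\R^n$ and $B^k_r\subset\R^k$ are open balls centred at the origin. We denote by $e_k$ the last basis vector of $\R^k$ and put
\[
\alpha_k=|B_1^k|,\qquad \beta_k=(k-1)^{k/2}\alpha_k,\qquad \ell=|\log\eps|.
\]
The positive constants $c,C$ never depend on $\eps$. Besides the facts recalled below, we use Sard's theorem, the Poincar\'e inequality, the boundedness of the Hardy--Littlewood maximal operator $\mathcal M$ on $L^k(\R^n)$, Amp\`ere's law, and Hopf's theorem that Lipschitz self-maps of $\Sph^{k-1}$ of equal degree are Lipschitz homotopic.

\smallskip
\textbf{Ginzburg--Landau functionals.} Let $W\colon\R^k\to[0,\infty)$ be continuous with zero set $\Sph^{k-1}$, and suppose that
\[
\liminf_{|y|\to1}\frac{W(y)}{(1-|y|)^2}>0,\qquad \liminf_{|y|\to\infty}\frac{W(y)}{|y|^k}>0 .
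\]
Since $k\ge2$, it follows that $W(y)\ge c\,|1-|y||^k$ for all $y$. The energy density is
\[
e_\eps(u)=\frac1k|Du|^k+\frac1{\eps^k}W(u).
\]
In \cite{BOO} the coefficient of $W$ is $\eps^{-2}$. The substitution $\eps\mapsto\eps^{k/2}$ turns that family of functionals into ours and leaves the statement of Theorem \ref{thm:main} unchanged.

\smallskip
\textbf{Currents.} We write $\|T\|$ for the mass of a current, $|T|$ for its mass measure, and $\cur\lambda$ for the current of an oriented curve. An \emph{arc} is a simple rectifiable curve. The flat norm is $\Fl(T)=\inf\{\|R\|:\partial R=T\text{ in }\R^n\}$. We use two facts about compactly supported integral $1$-currents \cite[4.2.17, 4.2.25]{Fe}.
\begin{itemize}
\item[(C)] A sequence with fixed boundary, bounded masses and supports in a fixed ball has a subsequence converging in $\Fl$ to an integral current. (For cycles in a ball $\Fl$ is equivalent to the usual flat norm, by the cone construction.)
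\item[(D)] A current with boundary $\delta_Q-\delta_P$, $P\ne Q$, is the sum of an arc from $P$ to $Q$ and at most countably many simple loops, with additive masses. A cycle is such a sum of loops.
\end{itemize}

\textbf{Jacobians.} For an $\R^k$-valued map $u$ of class $W^{1,k}_{\rm loc}$ we write $Ju$ for the divergence free vector field defined by $Ju\cdot\nu=\det(\nu,\nabla u^1,\dots,\nabla u^k)$. Extended by zero outside the domain of $u$, it is the $1$-current called $\star Ju$ in \cite{BOO}. If $u$ is locally Lipschitz and $T_y$ is the level set $u^{-1}(y)$ oriented by $Ju$, the coarea formula gives
\begin{equation}\label{eq:coarea}
Ju=\int_{\R^k}T_y\,dy,\qquad \int|Ju|\,dx=\int_{\R^k}\|T_y\|\,dy.
\end{equation}
If $u,v\in W^{1,k}_{\rm loc}(\R^n;\R^k)$ equal $e_k$ outside a ball, then (compare \cite{BrNg})
\begin{equation}\label{eq:flat}
\Fl(Ju-Jv)\le C\|u-v\|_{L^k}\big(\|Du\|_{L^k}+\|Dv\|_{L^k}\big)^{k-1}.
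\end{equation}
This is H\"older's inequality, because $du^1\wedge\dots\wedge du^k-dv^1\wedge\dots\wedge dv^k$ is the differential of
\[
\sum_j(-1)^{j-1}(u^j-v^j)\,dv^1\wedge\dots\wedge dv^{j-1}\wedge du^{j+1}\wedge\dots\wedge du^k .
\]

\textbf{Spindles and the standard vortex.} Given an oriented segment $S$, take positively oriented orthonormal coordinates $(x',x'')\in\R\times\R^k$ in which $S$ runs from $(-b,0)$ to $(b,0)$. For $\delta,\gamma>0$ and $|x'|<b$ put
\[
\rho=\min\{\delta,\gamma(b-|x'|)\},\qquad s=|x''|/\rho,\qquad \omega=x''/|x''| .
\]
The \emph{spindle} around $S$ is $U_S=U(S,\delta,\gamma)=\{s<1\}$, and its \emph{tips} are the endpoints of $S$. A finite family of spindles, possibly with different parameters, is \emph{separated} if for some $\kappa>0$ the enlarged spindles $\{s<1+2\kappa\}$ are pairwise disjoint and relatively compact in a ball $B_R$, $R<10$.

The standard vortex on $U_S$ is $\omega_\eps=\min\{1,s/\eps\}\,\omega$. It satisfies
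\begin{equation}\label{eq:dens}
e_\eps(\omega_\eps)=\frac{(k-1)^{k/2}}{k|x''|^k}\ \text{ on }\{\eps<s<1\},\qquad
e_\eps(\omega_\eps)\le\frac C{(\eps\rho)^k}\ \text{ on }\{s<\eps\}.
\end{equation}
On each cross-section the first region carries energy exactly $\beta_k\ell$ and the second at most $C$. For $|y|<1$ the level set $\omega_\eps^{-1}(y)$ is the graph $x''=\eps\rho(x')y$, which together with $S$ bounds an area $O(\eps)$. Hence, by \eqref{eq:dens} and \eqref{eq:coarea},
\begin{equation}\label{eq:model}
\ell^{-1}e_\eps(\omega_\eps)\mathbf 1_{U_S}\,dx\overset*\rightharpoonup\beta_k|\cur S|,\qquad \Fl(J\omega_\eps-\alpha_k\cur S)\to0 .
\end{equation}

\section{Gilbert--Steiner problems and currents}\label{sec:gs}

Let $\Psi=\Psi_\alpha$ be the $1/\alpha$-norm on $\R^{N-1}$ (the maximum norm if $\alpha=0$), and let $\Psi^*$ be the dual norm. A family $\Lambda=(\Lambda_1,\dots,\Lambda_{N-1})$ of integral $1$-currents can be represented on one oriented rectifiable set by a multiplicity $g$ with values in $\mathbb Z^{N-1}$. Its $\Psi$-mass is
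\begin{equation}\label{eq:dual}
\|\Lambda\|_\Psi=\int\Psi(g)\,d\Ha^1=\sup\Big\{\sum_i\int\phi_i\,d|\Lambda_i|\ :\ 0\le\phi_i\in C_c(\R^n),\ \Psi^*(\phi)\le1\Big\}.
\end{equation}
It is weakly lower semicontinuous and bounds each $\|\Lambda_i\|$. For a closed set $K$, let $\mathcal C(K)$ be the class of families supported in $K$ with $\partial\Lambda_i=\delta_{P_N}-\delta_{P_i}$, and let
\[
m(K)=\inf\{\|\Lambda\|_\Psi:\Lambda\in\mathcal C(K)\}.
\]
The nearest point projection onto $\bar B_1$ does not increase the $\Psi$-mass, so $m(\R^n)=m(\bar B_{10})=m(\bar B_1)$.

\begin{definition}
A \emph{network} is a family $\lambda=(\lambda_1,\dots,\lambda_{N-1})$ of arcs, $\lambda_i$ going from $P_i$ to $P_N$. We set $\Lambda_\lambda=(\cur{\lambda_1},\dots,\cur{\lambda_{N-1}})$. A network is a \emph{tree} if any two of its arcs coincide from each common point onwards.
\end{definition}

The cost of a network in $(I_\alpha)$ is $I_\alpha(\lambda)=\|\Lambda_\lambda\|_\Psi$. A rectifiable curve from $P_i$ to $P_N$ contains an arc with the same ends, so only networks matter in $(I_\alpha)$. The union of the arcs of a tree is a finite acyclic graph, coherently oriented. The next lemma contains the equivalence found in \cite{MaMa2,MaMa}. Its proof is the usual rerouting argument, see \cite{BeCaMo}.

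\begin{lemma}\label{lem:tree}
Let $K$ be compact with $\mathcal C(K)\ne\emptyset$. Then $m(K)=I_\alpha(\lambda)$ for some tree $\lambda$ in $K$. If $K$ is convex, every minimizer in $\mathcal C(K)$ is $\Lambda_\lambda$ for some tree $\lambda$.
\end{lemma}

\begin{proof}
Minimizers exist by (C). Let $M$ be any of them, and let $\lambda_i$ be the arc of $M_i$ given by (D). Since $|\cur{\lambda_i}|\le|M_i|$, also $\Lambda_\lambda$ is a minimizer. If $\alpha>0$, then $\Psi$ is strictly increasing in each $|g_i|$, so $M=\Lambda_\lambda$.

Let $0<\alpha<1$. Let $\sigma_i,\sigma_j$ be the parts of $\lambda_i,\lambda_j$ after a common point, and put $\chi=\mathbf 1_{\sigma_j}-\mathbf 1_{\sigma_i}$. Sending both masses along $\sigma_j$, or both along $\sigma_i$, gives networks with densities at most $\theta+\chi$ and $\theta-\chi$. By minimality,
\[
\int\big[(\theta+\chi)^\alpha+(\theta-\chi)^\alpha-2\theta^\alpha\big]\,d\Ha^1\ge0 .
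\]
Strict concavity forces $\chi=0$ a.e. Thus $\sigma_i=\sigma_j$, and $\lambda$ is a tree.

Let $\alpha\in\{0,1\}$. Define a tree $\lambda'$ by induction: $\lambda_1'=\lambda_1$, and $\lambda_j'$ follows $\lambda_j$ until it first meets some $\lambda_i'$ with $i<j$, and then follows $\lambda'_i$. If $\alpha=1$, each $\lambda_j$ is a shortest path in $K$, hence so is each $\lambda_j'$, and $\lambda'$ is optimal. For convex $K$ these paths are segments, so $\lambda'=\lambda$. If $\alpha=0$, the set $L'=\cup_i\lambda'_i\subset\cup_i\lambda_i$ has length $I_0(\lambda')\ge\|M\|_\Psi$, so $M$ is concentrated on $L'$. As $L'$ contains no loop, the cycles $M_i-\cur{\lambda_i'}$ vanish by (D).
\end{proof}

\section{Variational approximation of $\Psi$-masses}\label{sec:var}

We first study one map on the whole space. Boundary data are then handled by filling the holes of the domain with the standard vortex.

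\subsection{Ginzburg--Landau functionals on the whole space}

We include the proof of the ball construction of \cite{Je,Sa}, in its simplest form.

\begin{lemma}\label{lem:balls}
Let $v\colon\R^k\to\R^k$ be Lipschitz, with $|v|=1$ outside finitely many closed balls of total radius $\sigma$. For every $q\ge1$ these balls can be covered by finitely many disjoint closed balls $B$, of total radius $q\sigma$, such that
\begin{equation}\label{eq:balls}
\int_B\frac{|Dv|^k}k\ge\beta_k|d_B|\log q,\qquad\text{where } d_B=\frac1{\alpha_k}\int_B\det Dv .
\end{equation}
\end{lemma}

\begin{proof}
If $|v|=1$ on $\partial B$, then $d_B$ is the degree of $v|_{\partial B}$, an integer. By the arithmetic-geometric mean inequality, the tangential derivative satisfies $|D_\tau v|^{k-1}\ge(k-1)^{(k-1)/2}|\det D_\tau v|$, and $\int_{\partial B}|\det D_\tau v|\ge k\alpha_k|d_B|$. If $B$ has radius $t$, H\"older's inequality gives
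\begin{equation}\label{eq:sphere}
\int_{\partial B}\frac{|D_\tau v|^k}k\ge\frac{\beta_k|d_B|^{k/(k-1)}}t\ge\frac{\beta_k|d_B|}t .
\end{equation}
Two intersecting balls lie in one whose radius is the sum of theirs. Merging in this way until the balls are disjoint settles the case $q=1$. Now increase $q$ and dilate each ball about its centre in proportion to $q$. By \eqref{eq:sphere} this preserves \eqref{eq:balls}. When balls touch, merge again. This also preserves \eqref{eq:balls}, since $\det Dv=0$ a.e.\ outside the balls and so the degrees add. Merging lowers the number of balls, so it occurs finitely often.
\end{proof}

\begin{proposition}\label{prop:single}
Let $u_\eps\in W^{1,k}_{\rm loc}(\R^n;\R^k)$ equal $e_k$ outside $B_{10}$, and suppose that $\ell^{-1}e_\eps(u_\eps)\,dx\overset*\rightharpoonup\mu$, a finite measure, along a sequence $\eps\to0$. Then there is an integral cycle $T$ such that $\Fl(Ju_\eps-\alpha_kT)\to0$ along a subsequence, and $\beta_k|T|\le\mu$.
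\end{proposition}

\begin{proof}
Write $u=u_\eps$ and fix $a\in(0,1)$, on which constants may depend. For $t>0$ let $\pi_t(y)=y/\max\{|y|,t\}$, a map with Lipschitz constant $1/t$.

\smallskip
\emph{Step 1: choice of the scale.} Put $G=|Du|+\eps^{-1}|1-|u||$, so that $\int G^k\le C\ell$. Let $\bar u=\pi_1(u)$ and let $\eta_r$ be a standard radial mollifier. For $\eps\le r\le\eps^a$ set
\[
w_r=\eta_r*\bar u,\qquad Z_r=\{|w_r|<(1+a)/2\}.
\]
We have $1-|w_r(x)|\le1-|\bar u(z)|+|\bar u(z)-w_r(x)|$. Averaging over $|z-x|<r$ and using $r\ge\eps$ and the Poincar\'e inequality, we get
\begin{equation}\label{eq:max}
0\le1-|w_r|\le Cr\,\mathcal MG .
\end{equation}
Hence $Z_r\subset\{\mathcal MG>c/r\}$, and Fubini's theorem and the maximal theorem give
\[
\int_\eps^{\eps^a}\frac{|Z_r|}{r^k}\,\frac{dr}r\le C\int(\mathcal MG)^k\le C\ell .
\]
Since $\int_\eps^{\eps^a}dr/r=(1-a)\ell$, we can fix $r\in[\eps,\eps^a]$ such that $w=w_r$ and $Z=Z_r$ satisfy
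\begin{equation}\label{eq:key}
|Z|\le Cr^k,\qquad |Dw|\le C/r .
\end{equation}
The second bound holds because $|\bar u|\le1$.

Let $v=\pi_a(w)$. Then $Jv=a^{-k}\mathbf 1_{\{|w|<a\}}Jw$, so by \eqref{eq:key} and Jensen's inequality
\begin{equation}\label{eq:v}
\int|Jv|\le C,\qquad |Dv|^k\le a^{-k}\,\eta_r*|Du|^k .
\end{equation}
Moreover $|u-v|\le\eps G+|\bar u-w|+(1-|w|)$, and each term has $L^k$ norm at most $Cr\|G\|_{L^k}$, the last by \eqref{eq:max}. Therefore \eqref{eq:flat} gives
\begin{equation}\label{eq:close}
\Fl(Ju-Jv)\le Cr\ell\to0 .
\end{equation}

\emph{Step 2: compactness.} For a regular value $y\in B_a^k$ of the smooth map $w$, the level set $T_y=\cur{w^{-1}(y)}$ is an integral cycle in $B_{11}$. By \eqref{eq:coarea} and \eqref{eq:v},
\[
Jv=a^{-k}\int_{B^k_a}T_y\,dy,\qquad\int_{B_a^k}\|T_y\|\,dy\le C.
\]
We show that these cycles are close to one another. Fix $h\in\R^k\setminus\{0\}$ and let $p$ be the orthogonal projection onto $h^\perp$. By Sard's theorem, for a.e.\ $y$ with $y,y+h\in B_a^k$, the set $w^{-1}([y,y+h])$ is a compact oriented surface with boundary $T_{y+h}-T_y$. It lies in $Z\cap\{p\circ w=p(y)\}$. The coarea formula for $p\circ w$ and \eqref{eq:key} yield
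\[
\int_{\{y\,:\,y,\,y+h\in B_a^k\}}\Fl(T_{y+h}-T_y)\,dy\le2\int_Z|Dw|^{k-1}\le Cr .
\]
Integrating over $|h|<2$ gives $\iint_{B_a^k\times B_a^k}\Fl(T_z-T_y)\,dz\,dy\le Cr$. By Chebyshev's inequality, some regular value $y$ satisfies both
\[
\|T_y\|\le C\qquad\text{and}\qquad\Fl(Jv-\alpha_kT_y)\le a^{-k}\int_{B_a^k}\Fl(T_z-T_y)\,dz\le Cr .
\]
By (C) and \eqref{eq:close}, along a subsequence $Ju_\eps\to\alpha_kT$ in $\Fl$, with $T$ an integral cycle. Along this subsequence $Jv\to\alpha_kT$ for every choice of $a$, again by \eqref{eq:close}.

\smallskip
\emph{Step 3: lower bound.} Fix a unit vector $\nu$ and $0\le\phi\in C_c^\infty(\R^n)$, and let $H_t=\{x\cdot\nu=t\}$. Call $t$ \emph{bad} if $\Ha^k(Z\cap H_t)>\ell r^k$. By \eqref{eq:key} the bad values have measure at most $C/\ell$. As $Jv$ is divergence free, for a.e.\ $t$
\[
\Big|\int_{H_t}\phi\,Jv\cdot\nu\Big|=\Big|\int_{\{x\cdot\nu<t\}}\nabla\phi\cdot Jv\Big|\le C .
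\]
So the bad values contribute at most $C/\ell$ to $\int\phi\,Jv\cdot\nu$.

Suppose $t$ is not bad. Since $|Dw|\le C/r$, the set $Z$ contains the $cr$-neighbourhood of $\{|w|\le a\}$. A maximal $r$-separated subset of $H_t\cap\{|w|\le a\}$ therefore has at most $C\ell$ points, and $|v|=1$ on $H_t$ outside the balls of radius $r$ centred at them. Apply Lemma \ref{lem:balls} to $v|_{H_t}$, whose Jacobian determinant is $Jv\cdot\nu$, with $q=1/(r\ell^2)$. The resulting balls have radius at most $C/\ell$, so
\[
\begin{aligned}
\int_{H_t}\phi\,Jv\cdot\nu&\le\sum_B\alpha_k|d_B|\min_B\phi+\frac C\ell\int_{H_t}|Jv|\\
&\le\frac{\alpha_k}{\beta_k\log q}\int_{H_t}\phi\,\frac{|Dv|^k}k+\frac C\ell\int_{H_t}|Jv| .
\end{aligned}
\]
Integrate in $t$, and use \eqref{eq:v} and $\log q\ge a\ell-2\log\ell$:
\[
\int\phi\,Jv\cdot\nu\le\frac{\alpha_k\,a^{-k}}{\beta_k(a\ell-2\log\ell)}\int(\eta_r*\phi)\,e_\eps(u)+\frac C\ell .
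\]
Letting $\eps\to0$ and then $a\to1$ gives $\beta_kT(\phi\nu)\le\int\phi\,d\mu$. That is, $\beta_k(\tau\cdot\nu)|T|\le\mu$, where $\tau$ is the orientation of $T$. The supremum over a countable dense set of unit vectors $\nu$ gives $\beta_k|T|\le\mu$.
\end{proof}

\subsection{The approximating functionals $F_\eps^\alpha$}

\textbf{Domain and boundary datum.} The setting is that of \cite[Section 4.2]{BOO}. Fix polygonal arcs $\gamma_1,\dots,\gamma_{N-1}$ in $B_{10}$, with $\gamma_i$ oriented from $P_N$ to $P_i$ and $\gamma_i\cap\gamma_j=\{P_N\}$ for $i\ne j$. Let $\mathcal V\supset A$ be the set of their vertices. Take $\delta,\gamma$ small enough that the spindles $U_S=U(S,\delta,\gamma)$ around their segments are separated, and put
\[
\Omega=\Omega^{\delta,\gamma}=B_{10}\setminus\bigcup_S\bar U_S .
\]
The boundary of $\Omega$ is Lipschitz away from the finite set $\mathcal V$, and traces are taken there. Let $v_i=x''/|x''|$ on $\partial U_S$ for $S\subset\gamma_i$, and $v_i=e_k$ on the rest of $\partial\Omega$. The space $H^{\delta,\gamma}$ consists of the families $U=(u_1,\dots,u_{N-1})$ with $u_i\in W^{1,k}(\Omega;\R^k)$ and $u_i=v_i$ on $\partial\Omega$. On it we consider
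\[
F_\eps^\alpha(U)=\int_\Omega\Psi\big(e_\eps(u_1),\dots,e_\eps(u_{N-1})\big)\,dx .
\]

\textbf{Lower-bound inequality.}

\begin{proposition}\label{prop:lower}
Let $U_\eps\in H^{\delta,\gamma}$ satisfy $F_\eps^\alpha(U_\eps)\le C\ell$. There is $M\in\mathcal C(\bar\Omega)$ such that, along a subsequence, $\Fl(Ju_{\eps,i}-\alpha_kM_i)\to0$ for every $i$ and
\[
\beta_k\|M\|_\Psi\le\liminf_{\eps\to0}\ell^{-1}F_\eps^\alpha(U_\eps).
\]
\end{proposition}

\begin{proof}
We may assume that $\ell^{-1}e_\eps(u_{\eps,i})\mathbf 1_\Omega\,dx\overset*\rightharpoonup\mu_i$ for each $i$. Extend $u_{\eps,i}$ by $\omega_\eps$ in the spindles around $\gamma_i$, and by $e_k$ elsewhere. The traces match and points are removable, so the extension belongs to $W^{1,k}_{\rm loc}(\R^n;\R^k)$. Proposition \ref{prop:single} and \eqref{eq:model} give integral cycles $T_i$ with
\[
\Fl\big(Ju_{\eps,i}-\alpha_k(T_i-\cur{\gamma_i})\big)\to0,\qquad\beta_k|T_i|\le\mu_i+\beta_k|\cur{\gamma_i}| ,
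\]
where $Ju_{\eps,i}$ is the Jacobian of the original map on $\Omega$. Hence the currents $M_i=T_i-\cur{\gamma_i}$ are supported in $\bar\Omega$, and $M\in\mathcal C(\bar\Omega)$. As $\gamma_i\cap\bar\Omega$ is finite, restricting the inequality to $\bar\Omega$ gives $\beta_k|M_i|\le\mu_i$. For $\phi$ as in \eqref{eq:dual} we conclude that
\[
\beta_k\sum_i\int\phi_i\,d|M_i|\le\lim_{\eps\to0}\frac1\ell\int_\Omega\sum_i\phi_i\,e_\eps(u_{\eps,i})\le\liminf_{\eps\to0}\frac{F^\alpha_\eps(U_\eps)}\ell .\qedhere
\]
\end{proof}

\textbf{Upper-bound inequality.} Our competitors are standard vortices or constants inside spindles, and do not depend on $\eps$ outside them. The next lemma provides the outer part.

\begin{lemma}\label{lem:ext}
Let $\{U_S\}_{S\in\mathcal S}$ be a separated family of spindles, and suppose that the oriented segments of a nonempty subfamily $\mathcal S_0$ add up to a cycle. Then there is $u\in W^{1,k}(B_{10}\setminus\cup_{\mathcal S}\bar U_S;\Sph^{k-1})$ with trace $\omega$ on $\partial U_S$ for $S\in\mathcal S_0$, and trace $e_k$ on the rest of the boundary.
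\end{lemma}

\begin{proof}
\emph{Step 1: a map with the right degrees.} Let $\Sigma=\cup_{\mathcal S_0}S$. The differences of points of $\Sigma$ lie in finitely many linear subspaces of dimension at most $3$. After a generic rotation, the projection $(\xi,\zeta)\mapsto\xi$ of $\R^n=\R^3\times\R^{n-3}$ is injective on each of them. So $\Sigma$ is the graph, over a polygonal cycle $\Sigma'\subset\R^3$ with orientation $\tau$, of a Lipschitz map $h$. Extend $h$ to a Lipschitz map $\R^3\to\R^{n-3}$. (For $n=3$ there is no $\zeta$ and no $h$.)

By Amp\`ere's law, the Biot--Savart field
\[
\mathbf b(\xi)=\frac12\int_{\Sigma'}\frac{\tau(y)\times(\xi-y)}{|\xi-y|^3}\,d\Ha^1(y)
\]
has circulation $2\pi$ times the linking number with $\Sigma'$ along every loop in $\R^3\setminus\Sigma'$. Thus $\mathbf b=\nabla\vartheta$ with $e^{\mathrm i\vartheta}$ single valued. Clearly $|\mathbf b|\le C/\dist(\cdot,\Sigma')$. Also $\mathbf b=O(|\xi|^{-2})$ at infinity, so we can arrange that $e^{\mathrm i\vartheta}\to1$ there. Define
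\[
f_0(\xi,\zeta)=\big(\dist(\xi,\Sigma')\,e^{\mathrm i\vartheta(\xi)},\ \zeta-h(\xi)\big)\in\mathbb C\times\R^{n-3}=\R^k,\qquad f=\frac{f_0}{|f_0|}.
\]
The map $f_0$ is Lipschitz and $|f_0|\ge c\dist(\cdot,\Sigma)$, so
\begin{equation}\label{eq:Df}
|Df|\le C/\dist(\cdot,\Sigma).
\end{equation}
The degree of $f$ on a small $(k-1)$-sphere around $S\in\mathcal S_0$ is $1$. Indeed, for $h=0$ it is the winding number of $e^{\mathrm i\vartheta}$, and the shear $(\xi,\zeta)\mapsto(\xi,\zeta-h(\xi))$ is isotopic to the identity. Around $S\notin\mathcal S_0$ the degree is $0$, because $f$ is continuous in $U_S$.

Let $\kappa$ and $R$ be as in the definition of a separated family. The value $(-1,0)$ is taken only where $e^{\mathrm i\vartheta(\xi)}=-1$ and $\zeta=h(\xi)$, which is a bounded set. So $f$ is null-homotopic on large spheres, and hence on $\partial B_R$. On $B_{10}\setminus B_R$ let $u$ be a Lipschitz homotopy from $f|_{\partial B_R}$ to $e_k$.

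On the part of $B_R$ outside all the sets $\{s<1+\kappa\}$ let $u=f$. There $\dist(x,\Sigma)$ is at least a constant times the distance from $x$ to the tips. Since $k<n$, \eqref{eq:Df} shows that $Du\in L^k$ on this part.

\smallskip
\emph{Step 2: the shells.} It remains to define $u$ on each shell $\{1<s<1+\kappa\}$. Use the coordinates $(t,s,\omega)$, where $t=\int_0^{x'}d\sigma/\rho(\sigma)$ ranges over $\R$. Their gradients are $O(1/\rho)$. On $\{s=1+\kappa\}$ we have $\dist(x,\Sigma)\ge c\rho$, while the derivatives of $x$ in $t$ and $\omega$ are $O(\rho)$. By \eqref{eq:Df}, the restriction of $f$ to this set is a Lipschitz map $f(t,\omega)$ on $\R\times\Sph^{k-1}$.

As $s$ decreases from $1+\kappa$ to $1+\kappa/2$, let $u=f(\sigma t,\omega)$, with $\sigma$ going linearly from $1$ to $0$. As $s$ decreases further to $1$, let $u$ run through a Lipschitz homotopy from $f(0,\cdot)$ to the identity if $S\in\mathcal S_0$, and to $e_k$ otherwise. It exists by Hopf's theorem. Then $|Du|\le C(1+|t|)/\rho$. The cross-sections of the shell have measure $O(\rho^k)$, so
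\[
\int_{\{1<s<1+\kappa\}}|Du|^k\le C\int_{-b}^b(1+|t|)^k\,dx'<\infty,
\]
because $t$ grows only logarithmically at the tips.
\end{proof}

\begin{proposition}\label{prop:upper}
For every polygonal network $\lambda$ contained in $\Omega\cup\mathcal V$ there are $U_\eps\in H^{\delta,\gamma}$ with $F_\eps^\alpha(U_\eps)\le\beta_kI_\alpha(\lambda)\,\ell+C$.
\end{proposition}

\begin{proof}
Divide $\cup_i\lambda_i$ into segments $S$ that meet each other and $\mathcal V$ only at their endpoints, and let $\theta_S$ be the number of arcs containing $S$. Sufficiently thin spindles around these segments, together with the spindles defining $\Omega$, form a separated family. Indeed, near a common endpoint the new segments and the old closed spindles are cones that meet only at their vertex, and elsewhere they are a positive distance apart.

For each $i$, orient the segments of $\lambda_i$ along $\lambda_i$, and let $u_i$ be given by Lemma \ref{lem:ext} for this family and the cycle $\cur{\lambda_i}+\cur{\gamma_i}$. Define $u_{\eps,i}$ by extending $u_i$ to each new spindle $U_S$, as $\omega_\eps$ if $S\subset\lambda_i$ and as $e_k$ otherwise. Then $U_\eps\in H^{\delta,\gamma}$.

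Outside the new spindles the energy is finite and independent of $\eps$, and the cores $\{s<\eps\}$ contribute $O(1)$. In the rest of $U_S$, exactly $\theta_S$ components have the first density in \eqref{eq:dens} and the others have density zero. This part contributes $\theta_S^\alpha\beta_k\ell\,\Ha^1(S)$, and we sum over $S$.
\end{proof}

\begin{lemma}\label{lem:poly}
\emph{(a)} $m(\bar\Omega)$ is finite, and it is the infimum of $I_\alpha$ over the polygonal networks contained in $\Omega\cup\mathcal V$.

\emph{(b)} $m(\bar\Omega^{\delta,\gamma})\to m(\R^n)$ as $\delta,\gamma\to0$.
\end{lemma}

\begin{proof}
A tree consists of finitely many edges $E$, with the points of $A$ among their endpoints, and its cost is $\sum_E\theta_E^\alpha\Ha^1(E)$. Suppose we move the endpoints not in $A$, replace each $E$ by a polygonal path $E'$ between the corresponding points, and extract an arc from each resulting path from $P_i$ to $P_N$. We get a polygonal network of density at most $\sum_E\theta_E\mathbf 1_{E'}$. By subadditivity its cost is at most $\sum_E\theta_E^\alpha\Ha^1(E')$. So it suffices to control the length of each edge.

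(a) The class $\mathcal C(\bar\Omega)$ is not empty, since we can follow $\gamma_i$ along the boundaries of its spindles. Take an optimal tree in $\bar\Omega$ by Lemma \ref{lem:tree}. With $\kappa,R$ as in the definition of a separated family, let $X$ be the Lipschitz field equal to $(1+\kappa-s)(0,x'')$ on each set $\{s<1+\kappa\}$ and to $0$ elsewhere. Project the tree onto $\bar B_R$ and then apply $\mathrm{id}+\eta X$, with $\eta>0$ small. This fixes $\mathcal V$ and multiplies lengths by at most $1+C\eta$. It sends each set $\{1\le s\le1+\kappa\}$ into $\{1<s\le1+\kappa\}$, so the edges become paths in $\Omega\cup\mathcal V$.

Every $x\in\Omega\cup\mathcal V$ has a neighbourhood in $\Omega\cup\mathcal V$ which is star-shaped about $x$, because $\Omega$ is open and is conical near each tip. By compactness, each of our paths has an inscribed polygon contained in $\Omega\cup\mathcal V$, and this polygon is no longer than the path. Now let $\eta\to0$.

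(b) Take an optimal tree in $\bar B_1$, of cost $m(\R^n)$. Move the endpoints not in $A$ slightly, so that they lie off $\cup_j\gamma_j$. Replace each edge, with new endpoints $p,p'$, by $[p,z]\cup[z,p']$ for a point $z$ near the midpoint. The points $z$ for which $(p,z]$ or $(p',z]$ meets $\cup_j\gamma_j$ lie in finitely many $2$-planes, which we can avoid since $n\ge3$. We obtain a polygonal network, of cost arbitrarily close to $m(\R^n)$, that meets $\cup_j\gamma_j$ only in $A$. It lies in $\bar\Omega^{\delta,\gamma}$ for all small $\delta,\gamma$. Since $m(\bar\Omega^{\delta,\gamma})\ge m(\R^n)$, the claim follows.
\end{proof}

\textbf{Behaviour of minimizers.} We can now prove the main theorem of \cite{BOO}, which is Theorem 4.6 in the arXiv version.

\begin{theorem}\label{thm:main}
Let $n\ge3$, $0\le\alpha\le1$ and $\{P_1,\dots,P_N\}\subset\bar B_1$. Let $\gamma=\bar c\delta$, with $\bar c>0$ fixed and $\delta$ small enough.
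\begin{itemize}
\item[(i)] Let $U_\eps$ minimize $F_\eps^\alpha$ in $H^{\delta,\gamma}$, for a sequence $\eps\to0$. Along a subsequence, $\Fl(Ju_{\eps,i}-\alpha_{n-1}M_i^{\alpha,\delta})\to0$ for every $i$, where $M^{\alpha,\delta}$ minimizes the $\Psi_\alpha$-mass in $\mathcal C(\bar\Omega^{\delta,\gamma})$.
\item[(ii)] Let $M^{\alpha,\delta}$ be any minimizers of the $\Psi_\alpha$-mass in $\mathcal C(\bar\Omega^{\delta,\gamma})$, for a sequence $\delta\to0$. Along a subsequence, $\Fl(M_i^{\alpha,\delta}-M_i^\alpha)\to0$ for every $i$, where $M^\alpha$ minimizes the $\Psi_\alpha$-mass in $\mathcal C(\R^n)$. Moreover $M^\alpha=\Lambda_\lambda$ for a tree $\lambda$ which solves $(I_\alpha)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By minimality, Proposition \ref{prop:upper} and Lemma \ref{lem:poly}(a),
\[
\limsup_{\eps\to0}\ell^{-1}F_\eps^\alpha(U_\eps)\le\beta_k\,m(\bar\Omega).
\]
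Proposition \ref{prop:lower} then gives the convergence, with a limit $M^{\alpha,\delta}\in\mathcal C(\bar\Omega)$ of $\Psi$-mass at most $m(\bar\Omega)$.

(ii) By Lemma \ref{lem:poly}(b), $\|M^{\alpha,\delta}\|_\Psi\to m(\R^n)$. By (C) a subsequence converges in $\Fl$ to some $M^\alpha\in\mathcal C(\bar B_{10})$, and $\|M^\alpha\|_\Psi=m(\R^n)$ by lower semicontinuity. Lemma \ref{lem:tree} with $K=\bar B_{10}$ gives $M^\alpha=\Lambda_\lambda$ for a tree $\lambda$. Every network costs at least $m(\R^n)=I_\alpha(\lambda)$, so $\lambda$ solves $(I_\alpha)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABO1}
G.~Alberti, S.~Baldo, and G.~Orlandi.
\newblock Functions with prescribed singularities.
\newblock {\em J. Eur. Math. Soc.}, 5(3):275--311, 2003.

\bibitem{ABO2}
G.~Alberti, S.~Baldo, and G.~Orlandi.
\newblock Variational convergence for functionals of Ginzburg--Landau type.
\newblock {\em Indiana Univ. Math. J.}, 54(5):1411--1472, 2005.

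\bibitem{ABL}
F.~Almgren, W.~Browder, and E.~H. Lieb.
\newblock Co-area, liquid crystals, and minimal surfaces.
\newblock In {\em Partial differential equations (Tianjin, 1986)}, Lecture Notes in Math. 1306, pages 1--22. Springer, 1988.

\bibitem{BLMO}
S.~Baldo, V.~P.~C. Le, A.~Massaccesi, and G.~Orlandi.
\newblock Energy minimizing maps with prescribed singularities and Gilbert--Steiner optimal networks.
\newblock arXiv:2112.12511.

\bibitem{BeCaMo}
M.~Bernot, V.~Caselles, and J.-M. Morel.
\newblock {\em Optimal transportation networks: models and theory}.
\newblock Lecture Notes in Math. 1955. Springer, 2009.

\bibitem{BOO2}
M.~Bonafini, G.~Orlandi, and \'E.~Oudet.
\newblock Variational approximation of functionals defined on 1-dimensional connected sets: the planar case.
\newblock {\em SIAM J. Math. Anal.}, 50(6):6307--6332, 2018.

\bibitem{BOO}
M.~Bonafini, G.~Orlandi, and \'E.~Oudet.
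\newblock Variational approximation of functionals defined on 1-dimensional connected sets in $\R^n$.
\newblock {\em Adv. Calc. Var.}, doi:10.1515/acv-2019-0031; arXiv:1904.09328.

\bibitem{BBM}
J.~Bourgain, H.~Brezis, and P.~Mironescu.
\newblock Lifting, degree, and distributional Jacobian revisited.
\newblock {\em Comm. Pure Appl. Math.}, 58(4):529--551, 2005.

\bibitem{BrNg}
H.~Brezis and H.-M. Nguyen.
\newblock The Jacobian determinant revisited.
\newblock {\em Invent. Math.}, 185(1):17--54, 2011.

\bibitem{CaOr}
G.~Canevari and G.~Orlandi.
\newblock Topological singular set of vector-valued maps, II: $\Gamma$-convergence for Ginzburg--Landau type functionals.
\newblock arXiv:2003.01354.

\bibitem{ChFeMe}
A.~Chambolle, L.~A.~D. Ferrari, and B.~Merlet.
\newblock Variational approximation of size-mass energies for $k$-dimensional currents.
\newblock arXiv:1710.08808.

\bibitem{Fe}
H.~Federer.
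\newblock {\em Geometric measure theory}.
\newblock Springer, 1969.

\bibitem{Je}
R.~L. Jerrard.
\newblock Lower bounds for generalized Ginzburg--Landau functionals.
\newblock {\em SIAM J. Math. Anal.}, 30(4):721--746, 1999.

\bibitem{JeSo}
R.~L. Jerrard and H.~M. Soner.
\newblock The Jacobian and the Ginzburg--Landau energy.
\newblock {\em Calc. Var. Partial Differential Equations}, 14(2):151--191, 2002.

\bibitem{MaMa2}
A.~Marchese and A.~Massaccesi.
\newblock An optimal irrigation network with infinitely many branching points.
\newblock {\em ESAIM Control Optim. Calc. Var.}, 22(2):543--561, 2016.

\bibitem{MaMa}
A.~Marchese and A.~Massaccesi.
\newblock The Steiner tree problem revisited through rectifiable $G$-currents.
\newblock {\em Adv. Calc. Var.}, 9(1):19--39, 2016.

\bibitem{Sa}
E.~Sandier.
\newblock Lower bounds for the energy of unit vector fields and applications.
\newblock {\em J. Funct. Anal.}, 152(2):379--403, 1998.

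\end{thebibliography}

\end{document}
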